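\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\def\rar{\rightarrow}
\def\lrar{\leftrightarrow}
\def\G{\Gamma}
\def\Nat{\mathbb{N}}
\def\Pow{\mathcal{P}}
\def\A{\mathcal{A}}
\def\at{\mathrm{at}}
\def\Bd{\mathit{Body}}
\def\LN{\mathsf{N}}
\def\LD{\mathsf{D}}
\def\LC{\mathsf{C}}
\def\LU{\mathsf{U}}
\def\LL{\mathsf{L}}
\def\LH{\mathsf{H}}
\def\eps{\varepsilon}
\def\test#1{\langle #1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem*{main}{Main Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{\bf On the Four Languages of Borel Body Aggregates\\
under the Stable Model Semantics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the Herbrand universe is infinite, an aggregate in an answer set program
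stands for an infinitary propositional formula. We determine what such
aggregates can express. We consider countable ground programs with Borel
aggregates in rule bodies, and compare them by translations that use hidden
atoms and preserve stable models in every context. Every set of aggregates,
added to normal rules, yields one of exactly four languages: normal programs,
disjunctive programs, normal programs with infinite conjunctions in bodies, or
a universal language, which expresses every countable set of countable
formulas. The single aggregate ``$\mathrm{count}\neq1$'' is universal. For a
countable set of aggregates, having the same stable models is
$\mathbf\Pi^1_1$-complete in the first two cases. In the other two it is
$\mathbf\Pi^1_2$-complete, so that no deductive system with countable,
well-founded, Borel-checkable derivations is sound and complete for it. Read as
formulas in rule heads, Borel aggregates yield continuum many languages. If
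programs may be uncountable, then $\mathrm{count}\neq1$ expresses all
infinitary formulas if and only if there is no measurable cardinal.
\end{abstract}

\section{Introduction}\label{sec:intro}

The meaning of aggregates in the input language of {\sc clingo} is defined in
two steps \cite{ag}. An aggregate is turned into a propositional formula by the
method of Ferraris \cite{fer05}. That formula is generally infinite, and it is
interpreted under Truszczynski's stable model semantics of infinitary formulas
\cite{tru12}.

With this application in mind, Harrison, Lifschitz, and Truszczynski \cite{hlt}
set out to find methods for proving that two infinitary formulas have the same
stable models. They showed that equivalence in an infinitary system of natural
deduction is sufficient. As an illustration, they proved that rules with
aggregates such as
\begin{equation}\label{geq}
\verb|#count{X : p(X)} >= 2|
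\end{equation}
can be replaced, in any program, by rules without aggregates. Their extended
system was later shown to be complete for strong equivalence \cite{hlpv}.

Two questions remain. Which aggregates can be replaced by which others, and how
much of infinitary logic do they really use? And can a deductive method be
complete for the relation that was the original target, having the same stable
models?

For finite ground programs, the important distinction between aggregates is
convexity. Convex aggregates keep reasoning at the first level of the
polynomial hierarchy, and other aggregates do not \cite{liu06,alv13}. The
common non-convex aggregates can be rewritten using monotone aggregates and
disjunction \cite{alv15}. This applies, for instance, to
\begin{equation}\label{neq}
\verb|#count{X : p(X)} != 1|.
\end{equation}
Over an infinite universe, (\ref{neq}) turns out to be far stronger than
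disjunction. Normal rules with this aggregate can replace every countable set
of countable formulas, and every other Borel aggregate.

Our main theorem is a complete classification. It concerns countable ground
programs with aggregates in rule bodies, where an aggregate is any Borel
condition on countably many truth values. Languages are compared by
translations that may introduce hidden atoms and must preserve stable models,
one to one, in every context. We impose no bounds on the size of a translation
and do not require it to be computable. Besides convexity, just one other
property of aggregates matters, which we call locality. Thus there are exactly
four languages.

The classification also answers the second question. Fix a countable set of
aggregates. If all of them are local, then having the same stable models can be
reduced, by a Borel map, to provability in the basic system of \cite{hlt}.
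Otherwise this relation is $\mathbf\Pi^1_2$-complete, and no system with
countable, well-founded, Borel-checkable derivations captures it. For
aggregate~(\ref{neq}) the corresponding lower bound holds already for finite
programs with function symbols. So $\omega$-completeness theorems, such as the
one proved by Fandinno and Lifschitz for strong equivalence \cite{fan23}, have
no counterpart for ordinary equivalence in the presence of~(\ref{neq}).

Earlier work on expressiveness over infinite domains deals mostly with programs
without aggregates. Reasoning with normal programs lies at the first level of
the analytical hierarchy \cite{mar94}. The same is true of disjunctive programs
\cite{eit97}, which can be translated into normal programs over infinite
structures if modularity is not required \cite{zha17}. Schlipf \cite{sch87}
showed that circumscription over countable structures reaches the second level.
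In its form, our classification follows those of Post \cite{pos41} and Schaefer
\cite{sch78}. Chen and Ziba \cite{che24} study a Borel version of Post's
lattice. They classify functions under composition, whereas translations with
hidden atoms lead to relations under conjunction and projection.

Sections~\ref{sec:sm}--\ref{sec:prop} define aggregates and translations and
establish their properties. The main theorem is proved in
Section~\ref{sec:main}, illustrated in Section~\ref{sec:ex}, and applied to
equivalence in Section~\ref{sec:eq}. In Section~\ref{sec:ext} we show what
happens when aggregates are allowed in heads and when formulas are uncountable.

\section{Infinitary Formulas and Aggregates}\label{sec:sm}

{\sl Formulas} are built from atoms, with finite depth of nesting, using
implication and conjunctions and disjunctions of arbitrary sets of formulas
\cite{tru12,hlt}. The empty conjunction is $\top$, the empty disjunction is
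$\bot$, and $\neg F$ is $F\rar\bot$. A formula is {\sl countable} if all its
conjunctions and disjunctions are countable. A {\sl theory} is a set $\G$ of
formulas, and $\at(\G)$ is the set of atoms occurring in it. An {\sl
interpretation} is a set of atoms, and $I\models F$ denotes classical
satisfaction.

For $J\subseteq I$, we write $(J,I)\models F$ when $J$ satisfies the reduct
$F^I$. This relation can be defined directly:
\begin{itemize}
\item $(J,I)\models p$ if $p\in J$;
\item $(J,I)$ satisfies a conjunction (disjunction) if it satisfies all (some)
of its terms;
\item $(J,I)\models F\rar G$ if $I\models F\rar G$, and $(J,I)\not\models F$ or
$(J,I)\models G$.
\end{itemize}
By induction, $(I,I)\models F$ iff $I\models F$, and $(J,I)\models F$ implies
$I\models F$. Hence $(J,I)\models\neg F$ iff $I\not\models F$. The {\sl reduct
families} of a theory $\G$ are the sets
$$R_\G(I)=\{J\subseteq I : (J,I)\models\G\}.$$
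Such a family contains $I$ if $I$ is a model of $\G$, and is empty otherwise.
An interpretation $I$ is a {\sl stable model} of $\G$ if $R_\G(I)=\{I\}$. Atoms
outside $\at(\G)$ do not affect satisfaction and belong to no stable model; we
ignore them when convenient.

Power sets carry the product topology, so that they are compact. A theory $\G$
is {\sl Borel} if $\sigma=\at(\G)$ is countable and the pairs satisfying $\G$
form a Borel subset of $\Pow(\sigma)^2$. Every countable set of countable
formulas is Borel.

A {\sl literal} has the form $p$, $\neg p$, or $\neg\neg p$. An {\sl aggregate}
is a Borel set $\alpha\subseteq\Pow(\Nat)$. For a sequence
$\mathbf G=(G_n)_{n\in\Nat}$ of finite conjunctions of literals, the {\sl
aggregate formula} $\alpha[\mathbf G]$ is defined as in \cite{fer05,ag}:
$$\bigwedge_{A\subseteq\Nat,\ A\notin\alpha}
\Big(\bigwedge_{n\in A}G_n\rar\bigvee_{n\notin A}G_n\Big).$$
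The term corresponding to $A$ says that $A$ is not the set of true arguments.
Therefore
\begin{equation}\label{agg}
(J,I)\models\alpha[\mathbf G]\ \hbox{ iff }\
\{n:(J,I)\models G_n\}\in\alpha\ \hbox{ and }\ \{n:I\models G_n\}\in\alpha.
\end{equation}
An aggregate $\alpha$ is
\begin{itemize}
\item {\sl convex} if, whenever $A\subseteq T$ and $A,T\in\alpha$, every $B$
with $A\subseteq B\subseteq T$ belongs to $\alpha$;
\item {\sl local} if, whenever $A\subseteq T$ and $A,T\in\alpha$, there is a
finite set $K$ such that every $B\subseteq T$ with $B\cap K=A\cap K$ belongs to
$\alpha$.
\end{itemize}
In other words, for every $T\in\alpha$ the set $\alpha\cap\Pow(T)$ is required
to be upward closed in $\Pow(T)$ in the first case, and open in $\Pow(T)$ in
the second. An aggregate that depends on finitely many arguments is local.

We will use two classical theorems \cite[Theorems 13.7 and 18.18]{kec95}.
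\begin{itemize}
\item[(F1)] A non-empty Borel subset of a Polish space is a continuous image
of $\Nat^\Nat$.
\item[(F2)] If $X$, $Y$ are Polish, $P\subseteq X\times Y$ is Borel, and all
sections $\{y:(x,y)\in P\}$ are compact, then the projection of $P$ to $X$ is
Borel.
\end{itemize}
We also need an elementary fact about finite sequences of natural numbers.
Write $\eps$ for the empty sequence and $sn$ for $s$ followed by $n$. For a set
$Z$ of finite sequences, let $\overline Z$ be the least superset of $Z$ that
contains $s$ whenever it contains $sn$ for all $n$.
\begin{itemize}
\item[(F3)] $\eps\in\overline Z$ iff every element of $\Nat^\Nat$ has an
initial segment in $Z$.
\end{itemize}
Indeed, if $\eps\notin\overline Z$ then an infinite path avoiding $\overline Z$
can be built step by step. Conversely, the sequences all of whose infinite
extensions have an initial segment in $Z$ form a superset of $Z$ with the
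required closure property.

\section{Translations and Languages}\label{sec:tr}

Let $\G$ and $\G'$ be theories, and let $\tau$ be a set of atoms disjoint from
$\at(\G)$ such that $\at(\G')\subseteq\at(\G)\cup\tau$. We call $\G'$ a {\sl
translation} of $\G$ with {\sl hidden atoms}~$\tau$ if, for every theory
$\Delta$ without hidden atoms, $M\mapsto M\setminus\tau$ is a bijection from
the stable models of $\G'\cup\Delta$ onto the stable models of $\G\cup\Delta$.
The set $M\setminus\tau$ is the {\sl visible part} of $M$.

For $\tau=\emptyset$ this is strong equivalence \cite{lpv}. In general it is an
infinitary version of the requirements placed on faithful modular translations
\cite{jan06} and on visibly strongly equivalent programs \cite{bom20}.

A {\sl disjunctive rule} is a formula $\Bd\rar H$, where $\Bd$ is a finite
conjunction of literals and $H$ is a finite disjunction of atoms. It is {\sl
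normal} if $H$ is an atom or $\bot$. We identify $\top\rar H$ with $H$. A {\sl
conjunctive rule} is a formula $\bigwedge P\rar q$, where $P$ is a countable
set of atoms and $q$ is an atom. A {\sl program} is a countable set of rules.
Four classes of programs will be central:
\begin{center}
\begin{tabular}{ll}
$\LN$: & normal rules only;\\
$\LD$: & disjunctive rules;\\
$\LC$: & normal rules and conjunctive rules;\\
$\LU$: & disjunctive rules and conjunctive rules.
\end{tabular}
\end{center}
For a set $\A$ of aggregates, the class $\LL(\A)$ is defined like $\LN$, except
that bodies may also contain $\alpha[\mathbf G]$, $\neg\alpha[\mathbf G]$, and
$\neg\neg\alpha[\mathbf G]$ for $\alpha\in\A$.

A {\sl language} is a class of Borel theories that includes $\LN$ and is closed
under one-to-one renaming of atoms and under countable unions. All the classes
above are languages. By $\LL^*$ we denote the class of Borel theories that have
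a translation in the language $\LL$. We write $\LL_1\preceq\LL_2$ if
$\LL_1\subseteq\LL_2^*$, and call two languages {\sl equivalent} if this
relation holds in both directions. A language $\LL$ is {\sl universal} if
$\LL^*$ contains all Borel theories.

\section{Properties of Translations}\label{sec:prop}

We first remove the quantifier over contexts from the definition of a
translation. Following \cite{har16}, call a model $M$ of $\G'$ {\sl
$\tau$-stable} if no member of $R_{\G'}(M)$ other than $M$ has the same visible
part as $M$. Let
$$\pi(M)=\{K\setminus\tau : K\in R_{\G'}(M)\}.$$
The next proposition adapts the argument of \cite{lpv}; see \cite{bom20} for a
similar characterization in the finite case.

\begin{proposition}\label{p:char}
$\G'$ is a translation of $\G$ with hidden atoms $\tau$ iff
\begin{itemize}
\item[\rm(T1)] $M\mapsto M\setminus\tau$ is a bijection from the $\tau$-stable
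models of $\G'$ onto the models of $\G$ disjoint from $\tau$, and
\item[\rm(T2)] $R_\G(M\setminus\tau)=\pi(M)$ for every $\tau$-stable model $M$
of $\G'$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $\Delta$ contain no hidden atoms, and let $I=M\setminus\tau$. Then $M$ is a
stable model of $\G'\cup\Delta$ iff it is a $\tau$-stable model of $\G'$ and
$\pi(M)\cap R_\Delta(I)=\{I\}$. On the other hand, $I$ is a stable model of
$\G\cup\Delta$ iff $R_\G(I)\cap R_\Delta(I)=\{I\}$. So (T1) and (T2) are
sufficient.

For the converse, take $J\subseteq I$ disjoint from $\tau$, and let
$$\Delta=J\cup\{p\rar q: p,q\in I\setminus J\},$$
so that $R_\Delta(I)=\{J,I\}$. For $J=I$, the two conditions above say that $M$
is $\tau$-stable and that $I$ is a model of $\G$. This gives (T1). Now let $M$
be $\tau$-stable and $J\neq I$. The conditions say that $J\notin\pi(M)$ and
that $J\notin R_\G(I)$. They are equivalent, because $M$ is the only
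$\tau$-stable model with visible part $I$. This gives (T2).
\end{proof}

Most of our translations are of two special kinds. The second is based on the
saturation technique of Eiter and Gottlob \cite{eit95}. Below, $J\subseteq I$
range over sets disjoint from $\tau$, and $K\subseteq K'$ range over subsets of
$\tau$.

\begin{corollary}\label{c:kinds}
$\G'$ is a translation of $\G$ in each of the following cases.

\smallskip\noindent
{\rm By definition:} for some function $e$ whose values are subsets of $\tau$,
the pairs satisfying $\G'$ are exactly the pairs $(J\cup e(J),I\cup e(I))$ with
$(J,I)\models\G$.

\smallskip\noindent
{\rm By saturation:}
\begin{itemize}
\item[\rm(S1)] if $(I\cup K,I\cup K')\models\G'$ then $K=\tau$, and
\item[\rm(S2)] $(J,I)\models\G$ iff $(J\cup K,I\cup\tau)\models\G'$ for some
$K$.
\end{itemize}
\end{corollary}

\begin{proof}
The models of $\G'$ are the sets $I\cup e(I)$ in the first case, and
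$I\cup\tau$ in the second, where $I\models\G$. All of them are $\tau$-stable,
and (T2) is part of the hypothesis.
\end{proof}

\begin{proposition}\label{p:closure}
For every language $\LL$, the class $\LL^*$ is a language, and
$\LL^{**}=\LL^*$.
\end{proposition}

\begin{proof}
Hidden atoms can be renamed freely, and a translation of a translation is a
translation. It remains to consider unions. Let $\G'_k$ be a translation of
$\G_k$ with hidden atoms $\tau_k$. We can assume that the sets $\tau_k$ are
disjoint from each other and from all sets $\at(\G_l)$. A pair satisfies
$\bigcup_k\G'_k$ iff, for each $k$, its restriction to the visible atoms and
$\tau_k$ satisfies $\G'_k$. Once the visible parts are fixed, the parts in
different sets $\tau_k$ can thus be chosen independently. Hence (T1) and (T2)
carry over to the unions.
\end{proof}

So to show that $\G\in\LL^*$, it is enough to find a translation of $\G$ that
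is a countable union of members of $\LL^*$. We use this without further
comment.

A theory is {\sl compact} if its reduct families are topologically closed. It
is {\sl intersective} if they are closed under intersections of non-empty
subfamilies, and {\sl finitely intersective} if they are closed under binary
intersections. For finite programs, the last condition is the criterion for
eliminating disjunction found by Eiter et al.\ \cite{eit04}.

\begin{proposition}\label{p:inv}
If a translation of $\G$ is compact, intersective, or finitely intersective,
then $\G$ has the same property.
\end{proposition}

\begin{proof}
The map $K\mapsto K\setminus\tau$ is continuous on a compact space and commutes
with intersections. Apply (T1) and (T2).
\end{proof}

Finally, any Borel condition on the second component of a pair can be checked
by normal rules. For a countable set $\sigma$ of atoms and a Borel set
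$E\subseteq\Pow(\sigma)$, the {\sl test} $\test E$ is the formula
$$\neg\neg\bigvee_{X\in E}\Big(\bigwedge_{p\in X}p\land
\bigwedge_{p\in\sigma\setminus X}\neg p\Big).$$
Thus $(J,I)\models\test E$ iff $I\cap\sigma\in E$.

\begin{proposition}\label{p:test}
The formula $\test E\land\Bd\rar H$ has a translation consisting of a normal
program and the rule $\neg\neg b\land\Bd\rar H$, where $b$ is hidden.
\end{proposition}

\begin{proof}
There is a countable well-founded tree with a set $E_v$ at each node $v$, and
with $E$ at the root, such that each $E_v$ is one of the following: a set
$\{X:p\in X\}$; the complement of $E_u$ for the only child $u$; or the union of
$E_u$ over the children $u$. Introduce hidden atoms $b_v$, let $b$ be the atom
of the root, and take in these three cases the rules
$$\neg\neg p\rar b_v,\qquad \neg b_u\rar b_v,\qquad\neg\neg b_u\rar b_v.$$
In bodies, hidden atoms occur only under negation. So a model $M$ is
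$\tau$-stable iff it contains $b_v$ exactly when it satisfies the body of a
rule for $b_v$. By induction on the tree, this means that $b_v\in M$ exactly
when $M\cap\sigma\in E_v$. Every member of the reduct family of such an $M$
includes $M\cap\tau$, and $\neg\neg b$ has the same value there as $\test E$.
Conditions (T1) and (T2) follow.
\end{proof}

From now on we use tests freely in normal and disjunctive rules.

\section{Classification of Aggregates}\label{sec:main}

\begin{main}
\leavevmode
\begin{itemize}
\item[\rm(a)] For every set $\A$ of (Borel) aggregates, $\LL(\A)$ is equivalent
to the language shown in the table:
\begin{center}\rm
\begin{tabular}{l|cc}
members of $\A$ & all local & not all local\\ \hline
all convex & $\LN$ & $\LC$\\
not all convex & $\LD$ & $\LU$
\end{tabular}
\end{center}
\item[\rm(b)] The languages $\LD$ and $\LC$ are incomparable, and each lies
strictly between $\LN$ and $\LU$.
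\item[\rm(c)] A language is universal iff it has a member that is not compact
and a member that is not finitely intersective. In particular, $\LU$ is
universal.
\end{itemize}
\end{main}

Lemmas~\ref{l:U}--\ref{l:D} give translations into the four languages.
Lemmas~\ref{l:disj} and~\ref{l:conj} go in the other direction: they extract
disjunction and infinite conjunction from a single reduct family that lacks a
closure property. Lemma~\ref{l:agg} connects these closure properties to
aggregates.

\begin{lemma}\label{l:U}
Every Borel theory $\G$ belongs to $\LU^*$.
\end{lemma}

\begin{proof}
Let $\sigma=\at(\G)$, and let $Q$ be the set of pairs
$J\subseteq I\subseteq\sigma$ that do not satisfy $\G$. Being Borel, $Q$ is
obtained by countable unions and intersections from the sets defined by the
conditions
\begin{equation}\label{leaves}
p\in J,\qquad p\notin J,\qquad p\in I,\qquad p\notin I.
\end{equation}
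Fix a countable well-founded tree describing this construction, with root $r$
and with the set $Q_v$ at node $v$. The hidden atoms are $w_v$ for all nodes
$v$, and $y_p$ for $p\in\sigma$. The translation consists of the following
rules:
\begin{enumerate}
\item $\test E\rar\bot$, where $E$ is the set of non-models of $\G$;
\item $p\rar y_p$ and $\neg p\rar y_p$ for all $p$, and
$\bigwedge_{p\in\sigma}y_p\rar w_v$ for all $v$;
\item for nodes $v$ of the four kinds (\ref{leaves}), respectively,
$$p\rar w_v,\qquad p\lor w_v,\qquad\neg\neg p\rar w_v,\qquad\neg p\rar w_v;$$
\item $w_u\rar w_v$ for each child $u$ of a union node $v$, and
$\bigwedge_uw_u\rar w_v$ for each intersection node $v$, where $u$ ranges over
its children;
\item $w_r\land\neg\neg p\rar p$ for all $p$.
\end{enumerate}
Group 2 gives (S1). Both sides of (S2) are false if $I\not\models\G$. If
$I\models\G$ then $I\cup\tau$ is a model of the rules, so that both sides are
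true for $J=I$.

Let $I\models\G$ and $J\neq I$. Suppose that $(J\cup K,I\cup\tau)$ satisfies
the rules. By induction on the tree, using groups 3 and 4, $w_v\in K$ whenever
$(J,I)\in Q_v$. By group 5, $w_r\notin K$. Hence $(J,I)\models\G$. Conversely,
if $(J,I)\models\G$ then the rules are satisfied with
$$K=\{y_p:p\notin I\setminus J\}\cup\{w_v:(J,I)\in Q_v\},$$
because this set omits $w_r$ and at least one $y_p$.
\end{proof}

\begin{lemma}\label{l:C}
Every intersective Borel theory $\G$ belongs to $\LC^*$.
\end{lemma}

\begin{proof}
If $\G$ has no models then $\{\bot\}$ is a translation. Otherwise, by (F1),
there is a continuous map $g$ from $\Nat^\Nat$ onto the set of pairs $(Y,T)$
over $\sigma=\at(\G)$ that satisfy $\G$. For a finite sequence $s$, let $S_s$
be the set of values of $g$ on the extensions of $s$. The hidden atoms are
$w_{p,s}$ for $p\in\sigma$ and all $s$. Take the rules
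\begin{equation}\label{wrules}
\begin{array}{ll}
w_{p,s} & \hbox{if $p\in Y$ for all $(Y,T)\in S_s$},\\
q\rar w_{p,s} & \hbox{if $q\notin Y$ for all $(Y,T)\in S_s$},\\
\neg q\rar w_{p,s} & \hbox{if $q\in T$ for all $(Y,T)\in S_s$},\\
\neg\neg q\rar w_{p,s} & \hbox{if $q\notin T$ for all $(Y,T)\in S_s$},\\
\bigwedge_nw_{p,sn}\rar w_{p,s},
\end{array}
\end{equation}
where $q$ ranges over $\sigma$. Add the rules $w_{p,\eps}\rar p$, and the rule
$\test E\rar\bot$, where $E$ is the set of non-models of $\G$.

For $J\subseteq I\subseteq\sigma$, let $W(J,I)$ be the least set of hidden
atoms closed under~(\ref{wrules}) when the visible literals are evaluated in
$(J,I)$. Note that $W(J,I)\subseteq W(I,I)$. Fix $p$, and let $Z$ be the set of
sequences $s$ for which one of the first four rules has a true body. Since $g$
is continuous, a sequence $x$ with $g(x)=(Y,T)$ has no initial segment in $Z$
iff
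$$p\notin Y,\qquad J\subseteq Y,\qquad T=I.$$
By (F3), it follows that $w_{p,\eps}\in W(J,I)$ iff $p$ belongs to every member
of $R_\G(I)$ that includes $J$.

Let $I\models\G$. There is at least one such member, namely $I$, and the
intersection of all of them belongs to $R_\G(I)$. Consequently
\begin{equation}\label{closure}
J\in R_\G(I)\quad\hbox{iff}\quad\{p:w_{p,\eps}\in W(J,I)\}\subseteq J.
\end{equation}
In particular, $M=I\cup W(I,I)$ is a model of the translation. It is
$\tau$-stable by the minimality of $W(I,I)$. Any other model with visible part
$I$ has $M$ in its reduct family, and so is not $\tau$-stable. This proves
(T1). Finally, $J\in\pi(M)$ iff $J\cup W(J,I)$ satisfies the rules
$w_{p,\eps}\rar p$. So (T2) follows from (\ref{closure}).
\end{proof}

A {\sl clause} is a rule $\bigwedge A\rar\bigvee B$ with finite sets $A$, $B$
of atoms. The sets that falsify a clause form a basic open set. So a closed
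family $R\subseteq\Pow(\sigma)$ is the set of models of the clauses over
$\sigma$ that are true throughout $R$. If $R$ is also closed under binary
intersections then the normal clauses among them suffice. Indeed, let
$B\neq\emptyset$. If each clause $\bigwedge A\rar b$ with $b\in B$ is falsified
by a member of $R$, then the intersection of these members falsifies
$\bigwedge A\rar\bigvee B$.

\begin{lemma}\label{l:D}
Every compact Borel theory $\G$ belongs to $\LD^*$. If it is also finitely
intersective then it belongs to $\LN^*$.
\end{lemma}

\begin{proof}
Let $E_{A,B}$ be the set of all $I$ such that $\bigwedge A\rar\bigvee B$ is
true throughout $R_\G(I)$. Its complement is Borel by (F2). A pair $(J,I)$
satisfies all rules
$$\test{E_{A,B}}\land\textstyle\bigwedge A\rar\bigvee B$$
iff both $J$ and $I$ belong to $R_\G(I)$, that is, iff $(J,I)\models\G$. In the
finitely intersective case, the rules with $|B|\leq1$ suffice.
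\end{proof}

\begin{lemma}\label{l:disj}
If a language $\LL$ has a member $\G$ that is not finitely intersective then
$\LD\preceq\LL$.
\end{lemma}

\begin{proof}
Choose $T\subseteq\at(\G)$ and $X,Y\in R_\G(T)$ with $X\cap Y\notin R_\G(T)$.
We first show that the theory
$$\Theta=\{x\lor y,\ \neg\neg x,\ \neg\neg y\},$$
where $x$, $y$ are new atoms, belongs to $\LL^*$. Hide all atoms of $\G$. Add
to $\G$ the formulas $\neg\neg x$, $\neg\neg y$, and, for each $p\in\at(\G)$,
an equivalence between $p$ and
$$\top,\qquad x,\qquad y,\qquad x\land y,\qquad\hbox{or}\qquad\bot,$$
according as $p$ belongs to $X\cap Y$, $X\setminus Y$, $Y\setminus X$,
$T\setminus(X\cup Y)$, or $\at(\G)\setminus T$. All these additions can be
written as normal rules. The visible parts $\emptyset$, $\{x\}$, $\{y\}$,
$\{x,y\}$ determine the hidden parts $X\cap Y$, $X$, $Y$, $T$, and only the
first of these is not in $R_\G(T)$. So we obtain a translation of $\Theta$ by
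definition.

Next consider a rule $\Bd\rar a\lor b$. With $x$, $y$ hidden, add to $\Theta$
the normal rules
$$\begin{array}{llll}
a\rar x,\ &\neg a\rar x,\ &\Bd\land x\land\neg\neg a\rar a,\ &
\Bd\land\neg b\rar a,\\
b\rar y,&\neg b\rar y,&\Bd\land y\land\neg\neg b\rar b,&
\Bd\land\neg a\rar b.
\end{array}$$
The first two columns give (S1). For (S2), note that $I\cup\tau$ is a model of
this theory iff $I$ satisfies the given rule, and assume that it does. If
$(J,I)\not\models\Bd$ then both sides of (S2) hold, with $K=\tau$. Let
$(J,I)\models\Bd$.

\medskip\noindent
{\em Case 1:} $a,b\in I$. The added rules say that $x\in K$ iff $a\in J$, and
that $y\in K$ iff $b\in J$. So $\Theta$ can be satisfied iff $J$ contains $a$
or $b$.

\medskip\noindent
{\em Case 2:} one of the two atoms, say $b$, is not in $I$. Both the given rule
and $\Bd\land\neg b\rar a$ say that $a\in J$. If that is so then the whole
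theory is satisfied with $K=\tau$.

\medskip
Finally, a longer head can be shortened by replacing $a\lor b$ in it with a
hidden atom $d$ and adding $d\rar a\lor b$, $a\rar d$, $b\rar d$. This is a
translation by definition.
\end{proof}

\begin{lemma}\label{l:conj}
Let $\G$ be a member of a language $\LL$ that is not compact. If $\G$ is
intersective, or if $\LD\preceq\LL$, then $\LC\preceq\LL$.
\end{lemma}

\begin{proof}
Choose $T\subseteq\at(\G)$ and sets $X_n\in R_\G(T)$ converging to a set
$X\notin R_\G(T)$. If $\G$ is intersective, replace $X_n$ with
$\bigcap_{m\geq n}X_m$. This makes the sequence increasing and does not change
its limit.

Let $\Omega$ be the following theory in new atoms $z,u_0,u_1,\dots$:
$$u_{n+1}\rar u_n,\qquad z\rar u_n,\qquad\neg\neg z,\qquad
\textstyle\bigwedge_nu_n\rar z.$$
Put $V_n=\{u_i:i<n\}$, $V_\omega=\bigcup_nV_n$, and
$V_\top=V_\omega\cup\{z\}$. The pairs satisfying $\Omega$ are $(V_n,V_\top)$
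for $n\in\Nat$ and $(V_\top,V_\top)$.

To see that $\Omega\in\LL^*$, consider the closed family
$$R=\{V_n\cup X_n:n\in\Nat\}\cup\{V_\omega\cup X,\ V_\top\cup T\}.$$
It is the set of models of a set $\Lambda$ of clauses over
$V_\top\cup\at(\G)$. If $\G$ is intersective then $R$ is a chain, and $\Lambda$
can be chosen to be normal. So $\Lambda\in\LL^*$ under either hypothesis. The
pairs satisfying $\Lambda\cup\{\neg\neg z\}$ are $(Y,V_\top\cup T)$ with
$Y\in R$. Adding $\G$ excludes exactly one of them, the pair with
$Y=V_\omega\cup X$. Thus $\G\cup\Lambda\cup\{\neg\neg z\}$ is a translation of
$\Omega$ by definition.

Now consider a conjunctive rule $\bigwedge_np_n\rar q$. Hide the atoms of
$\Omega$, and add to $\Omega$ the rules
$$p_0\land\dots\land p_n\rar u_n,\qquad\neg p_n\rar z,\qquad
\test E\land z\rar q,$$
where $E$ says that all $p_n$ are true. Condition (S1) holds: if some $p_n$ is
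not in $I$ then $z$ is forced directly, and otherwise all $u_n$ are forced, and
then $z$. For (S2), we may again assume that $I$ satisfies the given rule.
There are three cases. If some $p_n$ is not in $I$ then both sides hold, with
$K=\tau$. If all $p_n$ are in $J$ then $K$ has to be $\tau$, and both sides say
that $q\in J$. Otherwise both sides hold, with $K=V_n$ for the least $n$ such
that $p_n\notin J$.
\end{proof}

\begin{lemma}\label{l:agg}
\leavevmode
\begin{itemize}
\item[\rm(a)] Programs in $\LD$ are compact, and so are programs in $\LL(\A)$
if all members of $\A$ are local.
\item[\rm(b)] Programs in $\LC$ are intersective, and so are programs in
$\LL(\A)$ if all members of $\A$ are convex.
\item[\rm(c)] Let $q,p_0,p_1,\dots$ be distinct atoms. If $\alpha$ is not local
then $\alpha[\mathbf p]\rar q$ is not compact. If $\alpha$ is not convex then
this rule is not finitely intersective.
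\end{itemize}
\end{lemma}

\begin{proof}
For (a) and (b) it is enough to consider one rule $\Bd\rar H$ and a model $I$
of it. Let $O=\{J\subseteq I:(J,I)\models\Bd\}$. If $O$ is open in $\Pow(I)$
then the reduct family is closed. If $O$ is upward closed in $\Pow(I)$, and $H$
is an atom or $\bot$, then the reduct family is closed under non-empty
intersections.

Both properties of $O$ are preserved by finite conjunctions. Atoms and negated
formulas have both of them, and any conjunction of atoms has the second. For
$\alpha[\mathbf G]$, put $T=\{n:I\models G_n\}$. By (\ref{agg}), the set in
question is empty if $T\notin\alpha$. Otherwise it is the preimage of
$\alpha\cap\Pow(T)$ under the continuous monotone map
$J\mapsto\{n:(J,I)\models G_n\}$. So it is open if $\alpha$ is local, and
upward closed if $\alpha$ is convex.

For (c), identify $n$ with $p_n$. Let $A\subseteq T$ witness the failure of
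locality or of convexity, and let $R$ be the reduct family of the rule at
$T\cup\{q\}$. Every subset of $T\cup\{q\}$ containing $q$ is in $R$, and a
subset of $T$ is in $R$ iff it is not in $\alpha$. In particular, $A\notin R$.
If locality fails then $A$ is a limit of members of $R$. If convexity fails
then there is $B\in R$ with $A\subseteq B\subseteq T$, and
$B\cap(A\cup\{q\})=A$.
\end{proof}

\begin{proof}[Proof of Main Theorem]
(a) By Lemma~\ref{l:agg}(a,b) and Lemmas~\ref{l:U}--\ref{l:D}, $\LL(\A)$ can be
translated into the language in the table. In the other direction,
$\LN\subseteq\LL(\A)$. If some member of $\A$ is not convex then
$\LD\preceq\LL(\A)$, by Lemmas~\ref{l:agg}(c) and~\ref{l:disj}. Suppose that
some $\alpha\in\A$ is not local. Then $\alpha[\mathbf p]\rar q$ is not compact.
This rule is intersective if $\alpha$ is convex, and otherwise
$\LD\preceq\LL(\A)$. In either case $\LC\preceq\LL(\A)$ by Lemma~\ref{l:conj}.
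It remains to note that a program in $\LU$ is the union of a program in $\LD$
and a program in $\LC$.

(b) The rule $a\lor b$ is not finitely intersective. The rule
$\bigwedge_np_n\rar q$ is not compact: its reduct family at
$\{q,p_0,p_1,\dots\}$ contains all sets $\{p_0,\dots,p_n\}$ but not their
union. By Proposition~\ref{p:inv} and Lemma~\ref{l:agg}, the first rule is not
in $\LC^*$ and the second is not in $\LD^*$. Strictness follows from
incomparability.

(c) The same two rules and Proposition~\ref{p:inv} show that the condition is
necessary. If $\LL$ satisfies it then $\LD\preceq\LL$ by Lemma~\ref{l:disj},
and then $\LC\preceq\LL$ by Lemma~\ref{l:conj}. So $\LU\preceq\LL$, and $\LL$
is universal by Lemma~\ref{l:U}.
\end{proof}

\begin{remark}
The Main Theorem remains true if the map $M\mapsto M\setminus\tau$ in the
definition of a translation is only required to be onto. The proof of
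Proposition~\ref{p:char} then shows that, for a model $I$, the family $R_\G(I)$
is the intersection of the families $\pi(M)$ over all $\tau$-stable $M$ with
visible part $I$. That is enough for Proposition~\ref{p:inv}.
\end{remark}

\section{Examples Involving Counting}\label{sec:ex}

\begin{example}
For $S\subseteq\Nat\cup\{\infty\}$, consider the cardinality constraint
$\{A:|A|\in S\}$. It is convex iff $S$ is an interval. It is local iff
$\infty\notin S$ or $S=\{k,k+1,\dots,\infty\}$ for a finite $k$. To see that
this is necessary, let $\infty\in S$ and take $T=\Nat$. Locality at $A=\Nat$
shows that $S$ has a finite element, and locality at a finite $A$ shows that
$S$ contains all numbers above $|A|$.

So counting alone realizes all four languages:
\begin{center}
\begin{tabular}{ll}
count $\geq k$, count $\leq k$, or count $=k$ ($k$ finite) & $\LN$\\
count is finite and even & $\LD$\\
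count is infinite & $\LC$\\
count $\neq k$ ($k$ finite and positive) & $\LU$
\end{tabular}
\end{center}
The aggregates in Examples 5--7 of \cite{hlt}, like (\ref{geq}), belong to the
first line. In \cite{ag} the count of an infinite set is {\it sup}, which is
different from $1$, so that (\ref{neq}) belongs to the last line.
\end{example}

\begin{example}\label{e:gadget}
For the aggregate $\nu=\{A:|A|\neq1\}$, the rule $\bigwedge_np_n\rar q$ has a
short translation with hidden atoms $z,u_0,u_1,\dots$:
$$\neg p_n\rar z,\quad u_n\land p_n\rar z,\quad\nu[\mathbf u]\rar z,\quad
z\rar u_n,\quad\test E\land z\rar q.$$
As before, $E$ says that all $p_n$ are true. Every model of these rules
contains $z$, and hence all $u_n$. The only way to omit $z$ from a member of
the reduct family is to keep exactly one $u_n$, for an $n$ such that
$p_n\in I\setminus J$. This gives (S1). Condition (S2) is checked as in
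Lemma~\ref{l:conj}, with $\{u_n\}$ in place of $V_n$. The test can be replaced
by $\neg m$, where $m$ is one more hidden atom with the rules $\neg p_n\rar m$.
\end{example}

\begin{example}
The formula $\bigvee_np_n$ adds nothing to $\LN$ when it occurs in a body,
because there it is the aggregate ``count $\geq1$.'' As a fact, it is neither
compact nor finitely intersective. By part (c) of the Main Theorem, normal
programs with such facts form a universal language.
\end{example}

\section{Proving That Programs Have the Same Stable Models}\label{sec:eq}

Let $\A$ be countable, and fix a countably infinite set of atoms. A rule of
$\LL(\A)$ over these atoms is described by a sequence of natural numbers, and
so is a program. In this way we identify pairs of programs with the points of a
Borel subset of $\Nat^\Nat$. Completeness for the classes $\mathbf\Pi^1_1$ and
$\mathbf\Pi^1_2$ refers to Borel reductions.

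We use the standard normal forms \cite{kec95,mos09}. The $\mathbf\Pi^1_1$ and
$\mathbf\Sigma^1_2$ subsets of $\Nat^\Nat$ are, respectively, the sets of the
forms
\begin{equation}\label{nf}
\{a:\forall x\,\exists k\ Q(a|k,x|k)\},\qquad
\{a:\exists x\,\forall y\,\exists k\ Q(a|k,x|k,y|k)\}.
\end{equation}
Here $x$, $y$ range over $\Nat^\Nat$, $x|k$ is the initial segment of length
$k$, and $Q$ is a relation between finite sequences. A
$\mathbf\Pi^1_2$-complete set is not $\mathbf\Sigma^1_2$.

By (\ref{agg}), the relation $J\in R_\Pi(I)$ is Borel in $\Pi$, $J$, $I$. Two
programs are strongly equivalent iff they have the same reduct families, so
that strong equivalence is $\mathbf\Pi^1_1$ for every $\A$. Ordinary
equivalence behaves differently.

\begin{theorem}\label{t:eq}
Let $\A$ be a countable set of aggregates. The set of pairs of programs in
$\LL(\A)$ that have the same stable models is $\mathbf\Pi^1_1$-complete if all
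members of $\A$ are local, and $\mathbf\Pi^1_2$-complete otherwise.
\end{theorem}

\begin{proof}
A model $I$ of $\Pi$ is not stable iff, for some atom $p$, there is
$J\in R_\Pi(I)$ with $p\in I\setminus J$. So stability is $\mathbf\Pi^1_1$ in
$\Pi$ and $I$, and having the same stable models is $\mathbf\Pi^1_2$. If all
aggregates are local then, for each $p$, these sets $J$ form a compact family
(Lemma~\ref{l:agg}). By (F2), stability is then Borel, and having the same
stable models is $\mathbf\Pi^1_1$.

For the lower bounds we compare programs with $\{\bot\}$, which has no stable
models. Let $\Pi_0$ consist of the following normal rules, for all finite
sequences $s$ and all $m\neq n$:
$$\begin{array}{c}
c_\eps,\qquad c_s\land\neg\neg c_{sn}\rar c_{sn},\qquad c_{sn}\rar d_s,\\[2pt]
c_s\land\neg d_s\rar\bot,\qquad c_{sm}\land c_{sn}\rar\bot.
\end{array}$$
Its stable models correspond to the sequences $x\in\Nat^\Nat$: the atoms $c_s$
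and $d_s$ are true iff $s$ is an initial segment of $x$. Add the rule
$c_s\rar\bot$ for every $s$ such that $Q(a|k,s)$, where $k$ is the length of
$s$. The result has no stable models iff $a$ belongs to the first set in
(\ref{nf}). This proves $\mathbf\Pi^1_1$-hardness.

For the second set in (\ref{nf}), let $\Pi_1$ consist of the conjunctive rules
$\bigwedge_nw_{tn}\rar w_t$ for all finite sequences $t$. Let $\Delta_a$
consist of $\neg w_\eps\rar\bot$ and the rules $c_s\rar w_t$ for all $s$, $t$
of a common length $k$ such that $Q(a|k,s,t)$. Without the rule
$\neg w_\eps\rar\bot$, the program $\Pi_0\cup\Pi_1\cup\Delta_a$ has one stable
model for each $x$. It contains $w_t$ iff $t\in\overline Z$, where $Z$ is the
set of sequences $t$, of any length $k$, such that $Q(a|k,x|k,t)$. By (F3), the
whole program has a stable model iff $a$ belongs to the second set in
(\ref{nf}).

If some member of $\A$ is not local then $\LC\preceq\LL(\A)$ by the Main
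Theorem. The program $\Pi_1$ does not depend on $a$, so that we can replace it
with a fixed translation in $\LL(\A)$. This proves $\mathbf\Pi^1_2$-hardness.
\end{proof}

Say that a deductive system for pairs of programs is {\sl countable} if its
derivations are countable well-founded trees labeled by elements of
$\Nat^\Nat$, and if the condition for being a derivation of a given pair is
Borel apart from well-foundedness. This allows countable formulas, and rules
with countably many premises such as the $\omega$-rule.

\begin{corollary}
Let $\A$ be a countable set of aggregates.
\begin{itemize}
\item[\rm(a)] If all members of $\A$ are local, then there is a Borel
assignment of countable formulas to pairs of programs in $\LL(\A)$ with the
following property: the formula is a theorem of the basic system of
{\rm\cite{hlt}} iff the programs have the same stable models.
\item[\rm(b)] Otherwise, no countable deductive system derives exactly the
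pairs of programs in $\LL(\A)$ that have the same stable models.
\end{itemize}
\end{corollary}

\begin{proof}
(a) By Theorem~\ref{t:eq}, (\ref{nf}), and (F3), we can assign to each pair, in
a Borel way, a set $Z$ such that the programs have the same stable models iff
$\eps\in\overline Z$. Take the formula
$$\Big(\bigwedge_{t\in Z}w_t\land\bigwedge\Pi_1\Big)\rar w_\eps.$$
The basic system has the introduction and elimination rules for conjunction and
implication. So $w_t$ can be derived from the antecedent for every
$t\in\overline Z$, and the formula is a theorem if $\eps\in\overline Z$.
Otherwise it is falsified by $\{w_t:t\in\overline Z\}$, and then it is not a
theorem \cite[Proposition~2]{hlt}.

(b) Well-foundedness is $\mathbf\Pi^1_1$, so that the set of derivable pairs is
$\mathbf\Sigma^1_2$.
\end{proof}

For aggregate (\ref{neq}), the lower bound does not require infinite programs.

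\begin{theorem}
Consider finite programs with variables and function symbols, under the
semantics of {\rm\cite{ag}}, that consist of normal rules whose bodies may also
contain disequalities and aggregates of the form {\tt\#count\{\dots\} != 1}.
For such programs, having the same stable models is $\Pi^1_2$-complete under
computable many-one reductions. Hardness holds with a single occurrence of the
aggregate.
\end{theorem}

\begin{proof}
The relation $J\in R_\Pi(I)$ is arithmetical, which gives the upper bound. A
$\Sigma^1_2$ set of natural numbers has the form
$\{a:\exists x\,\forall y\,\exists k\ Q(a,x|k,y|k)\}$ with computable $Q$
\cite{mos09}. Represent numbers by terms built from {\tt 0} and {\tt s}, and
finite sequences by terms built from {\tt e} and {\tt f}. From $a$ we can
compute a finite definite program in which {\tt q(S,T)} holds iff {\tt S} and
{\tt T} represent sequences $s$, $t$ of equal length with $Q(a,s,t)$
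\cite{tar77}. Add the following rules, whose other predicates are new:
\begin{verbatim}
nat(0).    nat(s(N)) :- nat(N).
seq(e).    seq(f(T,N)) :- seq(T), nat(N).

c(e).      c(f(S,N)) :- c(S), nat(N), not not c(f(S,N)).
d(S) :- c(f(S,N)).       :- c(S), not d(S).
:- c(f(S,M)), c(f(S,N)), M != N.

w(T) :- c(S), q(S,T).    :- not w(e).

m(T) :- seq(T), nat(N), not w(f(T,N)).
z(T) :- seq(T), nat(N), not w(f(T,N)).
z(T) :- u(T,N), w(f(T,N)).
z(T) :- seq(T), #count{N : u(T,N)} != 1.
u(T,N) :- z(T), nat(N).
w(T) :- z(T), not m(T).
\end{verbatim}
The definite part fixes {\tt nat}, {\tt seq}, and {\tt q}. Substitute their
values, and discard the atoms with ill-typed arguments, which belong to no
stable model. Then the second group of rules becomes $\Pi_0$, and the third
becomes $\Delta_a$. The fourth becomes the translation of $\Pi_1$ given by
Example~\ref{e:gadget}. As in the proof of Theorem~\ref{t:eq}, the program has
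a stable model iff $a$ belongs to the given set.
\end{proof}

The existence of a stable model is $\Sigma^1_1$ for finite disjunctive programs
with function symbols \cite{eit97}. So no computable transformation into such
programs, modular or not, eliminates (\ref{neq}) while preserving the existence
of a stable model.

\section{Extended Languages}\label{sec:ext}

Part (a) of the Main Theorem is about aggregates in bodies and about countable
programs. In this section we lift each of these restrictions in turn.

\subsection{Aggregates in Heads}

For an aggregate $\alpha$, let $\LH(\alpha)$ be the language of programs
consisting of normal rules and rules $\Bd\rar\alpha[\mathbf q]$, where $\Bd$ is
a finite conjunction of literals and $\mathbf q$ is a sequence of atoms. The
head is read here as a formula, as in \cite{fer05}. (In {\sc clingo}, an
aggregate in a head abbreviates choice rules and a constraint \cite{ag}, and
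that reading is covered by the Main Theorem.) An aggregate is {\sl monotone} if
it is closed under supersets.

\begin{theorem}
There are continuum many monotone aggregates $\alpha$ such that the languages
$\LH(\alpha)$ are pairwise incomparable.
\end{theorem}

The idea is that a translation gives rise to a Tukey reduction between ideals.
The ideals and the counting argument below are adapted from the work of Louveau
and Veli\v{c}kovi\'c \cite{lou99} on such reductions.

\begin{proof}
Divide $\Nat$ into consecutive finite intervals $P_0,P_1,\dots$, and let $m_n$
be the total size of the intervals before $P_n$. Choose each $P_n$ so large
that
$$l_n=\log_2(1+|P_n|)\geq2^{n+1}(m_n+1).$$
Define $\varphi_n(X)=\log_2(1+|X\cap P_n|)/l_n$. This function is monotone and
countably subadditive, $\varphi_n(P_n)=1$, and
\begin{equation}\label{union}
\varphi_n(X_1\cup\dots\cup X_k)\leq\max_i\varphi_n(X_i)+(\log_2k)/l_n.
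\end{equation}
For infinite $S\subseteq\Nat$, let $\mathcal I_S$ be the family of all $X$ such
that $\varphi_n(X)$ tends to $0$ along $n\in S$. It is Borel and closed under
subsets and finite unions. So
$\beta_S=\{A:\Nat\setminus A\in\mathcal I_S\}$ is a monotone aggregate. There
are continuum many infinite sets $S$ with pairwise finite intersections. It is
therefore sufficient to show that if $S\setminus S'$ is infinite then the fact
$\beta_S[\mathbf p]$, with distinct atoms $p_i$, has no translation in
$\LH(\beta_{S'})$.

\medskip\noindent
{\em Step 1.} Suppose that $\Pi$ is such a translation. Let $M$ be its
$\tau$-stable model with visible part $\{p_0,p_1,\dots\}$. By (T2), for each
$X\in\mathcal I_S$ we can choose $K_X\in R_\Pi(M)$ with visible part
$\{p_i:i\notin X\}$. List the rules of $\Pi$ with aggregates as
$\Bd_c\rar\beta_{S'}[\mathbf q^c]$, $c=0,1,\dots$. Define
$$f_c(X)=\{i:q^c_i\notin K_X\}\quad\hbox{if }(K_X,M)\models\Bd_c.$$
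Otherwise, or if there is no rule with index $c$, let $f_c(X)=\emptyset$. Then
$f_c(X)\in\mathcal I_{S'}$. We claim that for every non-empty
$\mathcal X\subseteq\mathcal I_S$,
\begin{equation}\label{tukey}
\hbox{if }\bigcup_{X\in\mathcal X}f_c(X)\in\mathcal I_{S'}
\hbox{ for all $c$, then }\bigcup\mathcal X\in\mathcal I_S.
\end{equation}
Let $K=\bigcap_{X\in\mathcal X}K_X$. The pair $(K,M)$ satisfies the normal
rules of $\Pi$ by Lemma~\ref{l:agg}(b). If it satisfies $\Bd_c$ then so do all
$(K_X,M)$ with $X\in\mathcal X$. In that case $\{i:q^c_i\notin K\}$ is the
union of the sets $f_c(X)$, so that the head is satisfied too. Hence
$K\in R_\Pi(M)$, and (\ref{tukey}) follows from (T2).

\medskip\noindent
{\em Step 2.} Equip $\mathcal I_{S'}$ with the pseudometric
$d(X,Y)=\sup_{n\in S'}\varphi_n(X\mathbin\triangle Y)$. Finite sets are dense
in it, so that the product space $(\mathcal I_{S'})^\Nat$ has a countable base.
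Let $f(X)=(f_c(X))_{c\in\Nat}$. For a subset $V$ of the product, let $O(V)$ be
the union of all $X$ with $f(X)\in V$. Call $V$ {\sl small} if
$P_n\subseteq O(V)$ for only finitely many $n\in S\setminus S'$.

For each small basic set $V$ choose a number outside $O(V)$, taking these
numbers from different intervals $P_n$. The set $X^*$ of the chosen numbers
belongs to $\mathcal I_S$, because $\varphi_n(X^*)\leq1/l_n$. By construction,
$f(X^*)$ lies in no small basic set. So no neighborhood of $f(X^*)$ is small.

\medskip\noindent
{\em Step 3.} We can therefore choose $n_0<n_1<\cdots$ in $S\setminus S'$ and,
for every $j$ and every $i\in P_{n_j}$, a set $X_{j,i}\in\mathcal I_S$
containing $i$, such that
$$d(f_c(X_{j,i}),f_c(X^*))\leq2^{-j}\qquad(c<j).$$
Classify the elements $i$ of $P_{n_j}$ according to the traces of the sets
$f_c(X_{j,i})$, $c<j$, on the intervals before $P_{n_j}$. There are at most
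$2^{jm_{n_j}}$ classes. By (\ref{union}) and $j\leq n_j$, one of them, $C_j$,
satisfies
$$\varphi_{n_j}(C_j)\geq1-jm_{n_j}/l_{n_j}\geq1/2.$$
Let $\mathcal X=\{X_{j,i}:j\in\Nat,\ i\in C_j\}$. Its union includes every
$C_j$, and so does not belong to $\mathcal I_S$.

To contradict (\ref{tukey}), fix $c$ and put
$$Y_j=\bigcup_{i\in C_j}\big(f_c(X_{j,i})\setminus f_c(X^*)\big).$$
Each $Y_j$ belongs to $\mathcal I_{S'}$. Let $j>c$ and $n\in S'$, so that
$n\neq n_j$. If $n<n_j$ then all terms of this union agree on $P_n$, and
$\varphi_n(Y_j)\leq2^{-j}$. If $n>n_j$ then there are at most $m_n$ terms, and
(\ref{union}) gives $\varphi_n(Y_j)\leq2^{-j}+2^{-n}$. In both cases
$\varphi_n(Y_j)\leq2^{1-j}$. Hence, for all $k>c$ and $n\in S'$,
$$\varphi_n\Big(\bigcup_jY_j\Big)\leq
\varphi_n\Big(\bigcup_{j<k}Y_j\Big)+2^{2-k}.$$
The first summand tends to $0$ along $S'$, and $k$ is arbitrary. So
$\bigcup_jY_j\in\mathcal I_{S'}$. Since also $f_c(X^*)\in\mathcal I_{S'}$, the
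hypothesis of (\ref{tukey}) holds, while its conclusion fails.
\end{proof}

\subsection{Uncountable Formulas}

The syntax of \cite{tru12,hlt} puts no bound on the size of conjunctions and
disjunctions. Is the aggregate $\nu=\{A:|A|\neq1\}$ universal for this whole
class, if we allow arbitrarily many rules but still apply $\nu$ to countably
many atoms at a time? The answer depends on set theory. Recall that a
measurable cardinal exists iff some set carries a non-principal countably
complete ultrafilter \cite[Chapter~10]{jec03}.

\begin{theorem}
The following conditions are equivalent:
\begin{itemize}
\item[\rm(i)] every theory has a translation, possibly uncountable, consisting
of normal rules and rules $\nu[\mathbf p]\rar q$;
\item[\rm(ii)] every theory has a translation in which each formula contains
only countably many atoms;
\item[\rm(iii)] there is no measurable cardinal.
\end{itemize}
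\end{theorem}

\begin{proof}
Clearly (i) implies (ii). Assume (ii), and suppose that $\mathcal U$ is a
non-principal countably complete ultrafilter on a set $P$ of atoms. Let $\G'$
be a translation of $\bigwedge P\rar q$ as in (ii), where $q\notin P$, and let
$M$ be its $\tau$-stable model with visible part $P\cup\{q\}$. For each
$p\in P$, choose $K_p\in R_{\G'}(M)$ with visible part $P\setminus\{p\}$. Let
$$K=\{a\in M:\{p:a\in K_p\}\in\mathcal U\}.$$
By countable completeness, on any countable set of atoms $K$ agrees with some
$K_p$. So $K\in R_{\G'}(M)$. But the visible part of $K$ is $P$, which
contradicts (T2).

Now assume (iii). Proposition~\ref{p:char} and Corollary~\ref{c:kinds} apply to
all theories, and the proof of Proposition~\ref{p:closure} applies to arbitrary
unions. The proofs of Proposition~\ref{p:test} and Lemma~\ref{l:U} apply to
arbitrary sets in place of Borel sets, if the trees may branch without
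restriction. Indeed, every set is a union of singletons, and every singleton is
an intersection of sets defined by one coordinate. So every theory has a
translation consisting of disjunctive rules and formulas $\bigwedge P\rar q$
with arbitrary sets $P$ of atoms.

To translate such a formula, take hidden atoms $c_X$ for all $X\subseteq P$ and
the rules
$$\begin{array}{c}
p\rar c_{\{p\}},\qquad\neg p\rar c_P,\qquad\test E\land c_P\rar q,\\[3pt]
c_X\lor c_{P\setminus X},\qquad
\bigwedge_{n\in\Nat}c_{X_n}\rar c_Y\quad(Y\subseteq\bigcup_nX_n),
\end{array}$$
where $p$ ranges over $P$, and $E$ says that all atoms of $P$ are true. Let $K$
be a set of hidden atoms that satisfies the second line and contains all
$c_{\{p\}}$. Then $c_P\in K$, for otherwise $\{P\setminus X:c_X\in K\}$ would
be a non-principal countably complete ultrafilter. And $c_P\in K$ implies
$K=\tau$. This gives (S1). Condition (S2) is checked in the same three cases as
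in Lemma~\ref{l:conj}; in the last case, choose $p\in P\setminus J$ and take
$K=\{c_X:p\notin X\}$.

We are left with disjunctive rules and countable conjunctive rules. They are
translated into normal rules and rules $\nu[\mathbf p]\rar q$ by
Lemmas~\ref{l:agg}(c), \ref{l:disj}, and~\ref{l:conj}.
\end{proof}

\section{Conclusion}

For countable ground programs, the expressive power of Borel aggregates in rule
bodies is determined by two properties. Convexity decides whether disjunction
can be expressed. Locality, which holds automatically in the finite case,
decides whether infinite conjunction can be expressed. For a countable set of
aggregates it also decides whether having the same stable models can always be
established by a countable derivation. An aggregate that lacks both properties,
such as (\ref{neq}), expresses every Borel theory.

The translations in the Main Theorem are ground programs built from Borel codes
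and from witnesses to the failure of convexity or locality. We have written
them as finite programs with variables only in the case needed in
Section~\ref{sec:eq}. We leave open how the classification changes when both
the programs and their translations are required to be finite.

\begin{thebibliography}{99}\small

\bibitem{alv13} M.~Alviano and W.~Faber. The complexity boundary of answer set
programming with generalized atoms under the FLP semantics. In {\em Proceedings
of LPNMR}, 2013.

\bibitem{alv15} M.~Alviano, W.~Faber, and M.~Gebser. Rewriting recursive
aggregates in answer set programming: back to monotonicity. {\em Theory and
Practice of Logic Programming} 15, 2015.

\bibitem{bom20} J.~Bomanson, T.~Janhunen, and I.~Niemel\"a. Applying visible
strong equivalence in answer-set program transformations. {\em ACM Transactions
on Computational Logic} 21, 2020.

\bibitem{che24} R.~Chen and I.~Ziba. Clones of Borel Boolean functions.
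arXiv:2407.06719, 2024.

\bibitem{eit04} T.~Eiter, M.~Fink, H.~Tompits, and S.~Woltran. On eliminating
disjunctions in stable logic programming. In {\em Proceedings of KR}, 2004.

\bibitem{eit95} T.~Eiter and G.~Gottlob. On the computational cost of
disjunctive logic programming: propositional case. {\em Annals of Mathematics
and Artificial Intelligence} 15, 1995.

\bibitem{eit97} T.~Eiter and G.~Gottlob. Expressiveness of stable model
semantics for disjunctive logic programs with functions. {\em Journal of Logic
Programming} 33, 1997.

\bibitem{fan23} J.~Fandinno and V.~Lifschitz. Omega-completeness of the logic
of here-and-there and strong equivalence of logic programs. In {\em Proceedings
of KR}, 2023.

\bibitem{fer05} P.~Ferraris. Answer sets for propositional theories. In {\em
Proceedings of LPNMR}, 2005.

\bibitem{ag} M.~Gebser, A.~Harrison, R.~Kaminski, V.~Lifschitz, and T.~Schaub.
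Abstract Gringo. {\em Theory and Practice of Logic Programming} 15, 449--463,
2015.

\bibitem{har16} A.~Harrison and V.~Lifschitz. Stable models for infinitary
formulas with extensional atoms. {\em Theory and Practice of Logic Programming}
16, 2016.

\bibitem{hlpv} A.~Harrison, V.~Lifschitz, D.~Pearce, and A.~Valverde.
Infinitary equilibrium logic and strongly equivalent logic programs. {\em
Artificial Intelligence} 246, 2017.

\bibitem{hlt} A.~Harrison, V.~Lifschitz, and M.~Truszczynski. On equivalence of
infinitary formulas under the stable model semantics. {\em Theory and Practice
of Logic Programming} 15, 18--34, 2015. arXiv:1403.6689.

\bibitem{jan06} T.~Janhunen. Some (in)translatability results for normal logic
programs and propositional theories. {\em Journal of Applied Non-Classical
Logics} 16, 2006.

\bibitem{jec03} T.~Jech. {\em Set Theory}, third edition. Springer, 2003.

\bibitem{kec95} A.~Kechris. {\em Classical Descriptive Set Theory}. Springer,
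1995.

\bibitem{lpv} V.~Lifschitz, D.~Pearce, and A.~Valverde. Strongly equivalent
logic programs. {\em ACM Transactions on Computational Logic} 2, 2001.

\bibitem{liu06} L.~Liu and M.~Truszczynski. Properties and applications of
programs with monotone and convex constraints. {\em Journal of Artificial
Intelligence Research} 27, 2006.

\bibitem{lou99} A.~Louveau and B.~Veli\v{c}kovi\'c. Analytic ideals and cofinal
types. {\em Annals of Pure and Applied Logic} 99, 1999.

\bibitem{mar94} V.~Marek, A.~Nerode, and J.~Remmel. The stable models of a
predicate logic program. {\em Journal of Logic Programming} 21, 1994.

\bibitem{mos09} Y.~Moschovakis. {\em Descriptive Set Theory}, second edition.
American Mathematical Society, 2009.

\bibitem{pos41} E.~Post. {\em The Two-Valued Iterative Systems of Mathematical
Logic}. Princeton University Press, 1941.

\bibitem{sch78} T.~Schaefer. The complexity of satisfiability problems. In {\em
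Proceedings of STOC}, 1978.

\bibitem{sch87} J.~Schlipf. Decidability and definability with circumscription.
{\em Annals of Pure and Applied Logic} 35, 1987.

\bibitem{tar77} S.-\AA.~T\"arnlund. Horn clause computability. {\em BIT} 17,
1977.

\bibitem{tru12} M.~Truszczynski. Connecting first-order ASP and the logic
FO(ID) through reducts. In {\em Correct Reasoning}, 543--559. Springer, 2012.

\bibitem{zha17} H.~Zhang and Y.~Zhang. Expressiveness of logic programs under
the general stable model semantics. {\em ACM Transactions on Computational
Logic} 18, 2017.

\end{thebibliography}

\end{document}
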